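# Local Cuts Suffice for Scheduling Pipelined Operator Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In Pipelined Operator Tree (POT) scheduling, the nodes of a tree with positive node and edge weights are placed on identical processors. A processor pays for its nodes and for the edges leaving them, and the largest payment is to be minimized. Chekuri, Hasan and Motwani proved a performance ratio of 3.56 for a greedy algorithm, LocalCuts. Their main theorem gives 2.87 for a more elaborate algorithm, BoundedCuts, which needs an estimate of the optimum. We give a short, self-contained proof that LocalCuts itself, with a different threshold and their pre-processing and scheduling steps, has ratio $(3+\sqrt5)/2<2.62$. The whole algorithm takes $O(n\log n)$ time on $n$ nodes and needs no estimate. The same notation also gives a brief proof of the original bound for BoundedCuts.

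## 1 Introduction

Spreading the operators of a database query over several processors shortens the computation but adds communication. POT scheduling, introduced by Hasan and Motwani [HM94], isolates this conflict for operators that all run at once. It contains multiprocessor scheduling and is therefore NP-hard. An algorithm is judged by its *performance ratio*, the worst-case quotient of its response time and the optimal one.

The main result of Chekuri, Hasan and Motwani [CHM95, Theorems 4 and 5] is a ratio of $(1+\epsilon)2.87$ in time $O(\epsilon^{-1}np\log n)$, for $n$ operators on $p$ identical processors. Their BoundedCuts algorithm has two cutting rules and three parameters, one of which must be searched for. Its analysis combines a credit scheme, a family of auxiliary subtrees, and the minimization of a maximum of three functions. Their simpler LocalCuts algorithm has one rule and one constant, and was shown to achieve 3.56.

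We prove that the simpler algorithm is enough: with threshold $\sqrt5$ it achieves $(3+\sqrt5)/2$ in time $O(n\log n)$. Greedy scheduling exceeds the average load by at most one job, and [CHM95] pays for that job by doubling the average. We let the optimal schedule pay for it. Roughly speaking, each optimal processor either carries little of the relevant work or can afford to be charged twice for one of our jobs.

Smaller ratios are known by heavier methods. Schuurman and Woeginger [SW00] gave a polynomial time approximation scheme (see also [BSW12]). For the related min-max multiway cut problem on trees, Svitkina and Tardos [ST04] obtain $2+\epsilon$ from a pseudo-polynomial tree-cutting subroutine. Our argument uses no rounding or dynamic programming tables, and stays within the running time of [CHM95].

Both cutting algorithms are from [CHM95]. So is the observation, in the proof of their Lemma 8, that an uncut edge bounds the weight hanging below it. Our Lemma 1 is due to [HM94], and Lemma 3 is Graham's argument [Gra69] as used in [CHM95]. We prove all of these facts here. The double charge in Section 4 is, to our knowledge, new.

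Section 2 states the model. Section 3 reweights the tree and describes the scheduling stage. Section 4 proves the main theorem. Section 5, which the main theorem does not need, recovers the guarantee for BoundedCuts itself. Section 6 lists open questions.

## 2 The Model

An *operator tree* $T=(V,E)$ has $n$ nodes, positive node weights $t_i$ and positive edge weights $c_{ij}$. We set $c_{ij}=0$ for non-adjacent nodes. Running times count an arithmetic operation or comparison as one step.

**Definition 1** *The* cost *of $S\subseteq V$ is*
$$\mathrm{cost}(S)=\sum_{i\in S}\Big(t_i+\sum_{j\notin S}c_{ij}\Big).$$
*The* net weight *of node $i$ is $R_i=\mathrm{cost}(\{i\})$.*

**Definition 2** *A* schedule *partitions $V$ into $p$ possibly empty sets, one for each processor. Its* response time *$L$ is the largest cost of these sets. The least possible response time is $L_{\rm OPT}$.*

## 3 POT Scheduling: The Approach

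### 3.1 Prior Results

**Definition 3** *An edge $ij$ is* worthless *if $2c_{ij}\ge\min\{R_i,R_j\}$. A tree without worthless edges is* monotone.

To *collapse* an edge is to contract it and add the weights of its ends. The schedules of the resulting tree correspond, with the same costs, to the original schedules that keep both ends together.

**Lemma 1** *Repeatedly collapsing worthless edges preserves $L_{\rm OPT}$ and yields a monotone tree in $O(n\log n)$ time.*

**Proof:** Let $2c_{ij}\ge R_i$. Adding $i$ to a set $S$ that does not contain it changes the cost by $R_i-2\sum_{k\in S}c_{ik}$. If $j\in S$, this is at most $0$. If $j\notin S$, it is at least $R_i-2(R_i-c_{ij})\ge0$. So moving $i$ to the processor of $j$ increases neither processor's cost, and some optimal schedule keeps the two together.

For the running time, store each node's net weight, keep its edges in a mergeable max-heap, and track merged nodes by union-find. Only the heaviest edge at a node need be tested against that node's net weight. After a collapse, only the new node need be tested again. This takes $O(n)$ operations of $O(\log n)$ time each. ∎

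From now on $T$ is monotone and is rooted at an arbitrary node.

### 3.2 Work and Setup

**Definition 4** *The* setup *$s_v$ of node $v$ is twice the weight of the edge to its parent, and is $0$ for the root. The* work *of $v$ is $a_v=R_v-s_v$. For $S\subseteq V$, the sums of these quantities over $S$ are $s(S)$ and $a(S)$, and $\mathrm{top}(S)$ is the set of nodes of $S$ that have no parent in $S$.*

Monotonicity says that $a_v>0$ for every $v$, and that $s_v<R_u=a_u+s_u$ when $u$ is the parent of $v$.

**Lemma 2** *Every $S\subseteq V$ satisfies*
$$\mathrm{cost}(S)=a(S)+s(\mathrm{top}(S)).\tag{1}$$
*If $H\subseteq S$ and $v$ is a node of least depth in $H$, then*
$$\mathrm{cost}(S)\ge a(H)+s_v.\tag{2}$$
*In particular $\mathrm{cost}(S)\ge R_v$ for all $v\in S$, and so every $R_v$ is at most $L_{\rm OPT}$.*

**Proof:** The cost of $S$ is $\sum_{v\in S}R_v$ less twice the weight of the edges inside $S$. These are the parent edges of the nodes in $S\setminus\mathrm{top}(S)$, which gives (1).

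For (2), follow parents $v=v_0,v_1,\dots,v_k$ until the first node $v_k\in\mathrm{top}(S)$. Monotonicity gives $s_v\le a_{v_1}+\dots+a_{v_k}+s_{v_k}$. The nodes $v_1,\dots,v_k$ lie in $S\setminus H$, so (2) follows from (1). For the last claim take $H=\{v\}$. ∎

### 3.3 The Two Stages

As in [CHM95], we first cut some edges and then schedule the resulting components, called *fragments*.

**Definition 5** *The* head *of a fragment is its highest node. For any node $v$, let $g_v$ be the total work of $v$ and those descendants of $v$ that lie in the same fragment.*

Thus $g_v=a_v+\sum_j g_j$, where $j$ ranges over the children of $v$ that are not cut off. By (1), a fragment $F$ with head $v$ has
$$a(F)=g_v,\qquad \mathrm{cost}(F)=g_v+s_v=R_v+\sum_j g_j.\tag{3}$$

The second stage is LPT [Gra69]. It takes the fragments in order of decreasing cost and gives each to a processor whose fragments so far have the least total cost.

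**Lemma 3** *Let $L$ be the response time produced by* LPT. *Either $L$ is at most the cost of one fragment, or there are numbers $x\le y$ with $L\le x+y$ and a family $\mathcal F$ of fragments, each of cost at least $x$, whose total cost is at least $py$.*

**Proof:** The cost of a union of fragments is at most the sum of their costs. Take a processor for which this sum is largest. Let $x$ be the cost of its last fragment and $y$ the total cost of its others, so that $L\le x+y$. If there are no others, the first alternative holds. Otherwise let $\mathcal F$ consist of all fragments that LPT placed before that last one. Each costs at least $x$, so $y\ge x$. Every processor had received a total of at least $y$ from $\mathcal F$. ∎

## 4 The LocalCuts Algorithm

Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=1+\varphi=(3+\sqrt5)/2$. The algorithm cuts an edge when enough work has gathered below it to justify the setup.

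> **The LocalCuts Algorithm**
> **Input:** A rooted monotone tree.
> **Output:** A partition into fragments.
>
> **for** each non-root node $v$, children before parents, **do**
> &emsp;compute $g_v$, and cut the edge from $v$ to its parent if $s_v<\varphi g_v$.

This takes $O(n)$ time. It is the algorithm of [CHM95] with parameter $\alpha=\sqrt5$, since the current leaf weight used there is $g_v+s_v/2$. The analysis needs only that
$$s_v\le\varphi g_v\ \text{ if $v$ is a head},\qquad \varphi g_v\le s_v\ \text{ otherwise}.\tag{4}$$

We first bound the cost of a fragment, and the cost of counting it twice.

**Lemma 4** *A fragment $F$ with head $v$ satisfies*
$$\mathrm{cost}(F)\le\sqrt5\,L_{\rm OPT},\qquad \mathrm{cost}(F)\le\varphi^2a(F),\qquad 2\,\mathrm{cost}(F)\le\varphi^2a(F)+\varphi s_v.$$

**Proof:** We use (3) and (4). The setups of the children of $v$ sum to at most $2R_v$, so $\mathrm{cost}(F)\le R_v+2R_v/\varphi=\sqrt5R_v\le\sqrt5L_{\rm OPT}$. Next, $g_v+s_v\le(1+\varphi)g_v$. Finally,
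$$\varphi^2g_v+\varphi s_v-2(g_v+s_v)=(2-\varphi)(\varphi g_v-s_v)\ge0.\qquad ∎$$

Counting a fragment twice thus adds $\varphi s_v$ to its bill. The next lemma, applied to the node set $Q$ of an optimal processor, finds this amount.

**Lemma 5** *Let $U$ be a union of fragments and let $Q\subseteq V$. At least one of the following holds:*

*(i) $\varphi^2a(Q\cap U)\le\mathrm{cost}(Q)$;*

*(ii) $\varphi^2a(Q\cap U)+\varphi s_v\le\varphi^2\,\mathrm{cost}(Q)$ for some head $v\in Q\cap U$.*

**Proof:** From each node of $Q\cap U$, climb towards the head of its fragment. Put the node in $H$ if the whole climb, including the head, lies in $Q$. Otherwise put it in $Z$.

The climb from a node of $Z$ meets some $q\in\mathrm{top}(Q)$ that is not a head, and the node's work is counted in $g_q$. Since $\varphi g_q\le s_q$ for each such $q$, we have $\varphi a(Z)\le s(\mathrm{top}(Q))$. By (1),
$$a(H)+\varphi^2a(Z)\le\mathrm{cost}(Q).$$
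If $H$ is empty, this is (i). Otherwise let $v$ have least depth in $H$. The head of its fragment is also in $H$, so $v$ is that head. By (2),
$$a(H)+s_v\le\mathrm{cost}(Q).$$
Adding $\varphi$ times this inequality to the previous one gives (ii). ∎

**Theorem 1** *For every operator tree and any number of identical processors, collapsing worthless edges and then applying* LocalCuts *and* LPT *takes $O(n\log n)$ time and gives*
$$L\le\frac{3+\sqrt5}{2}\,L_{\rm OPT}.$$

**Proof:** LPT takes $O(n\log n)$ time, so the time bound follows from Lemma 1. That lemma also lets us assume the tree is monotone. Scale the weights so that $L_{\rm OPT}=1$.

In the first case of Lemma 3, Lemma 4 gives $L\le\sqrt5<\varphi^2$. In the second case, take $x,y,\mathcal F$ as there and let $U$ be the union of $\mathcal F$. Apply Lemma 5 to each of the $p$ sets of an optimal schedule. Say $k$ of them satisfy (ii), with heads $v_1,\dots,v_k$, and the rest satisfy (i). The sets are disjoint, so these heads belong to $k$ different fragments of $\mathcal F$. Sum the costs of the fragments in $\mathcal F$, counting those $k$ twice. Lemmas 3, 4 and 5 give
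$$py+kx\ \le\ \varphi^2a(U)+\varphi\sum_{i=1}^k s_{v_i}\ \le\ (p-k)+k\varphi^2.$$
The left side is $(p-k)y+k(x+y)$, so either $y\le1$ or $x+y\le\varphi^2$. Since $x\le y$, in both cases $L\le x+y\le\varphi^2$. ∎

The constant cannot be lowered for this algorithm if LPT breaks ties arbitrarily. Take $p=2$ and a path with an even number $n$ of nodes, unit edge weights, and every net weight equal to some $r>1+\sqrt5$. All edges are cut. LPT may place the nodes alternately, giving $L=nr/2$, whereas splitting the path in the middle gives $n(r-2)/2+2$. The quotient tends to $\varphi^2$ as $n\to\infty$ and $r\to1+\sqrt5$.

The star that makes 3.56 tight in [CHM95] does not conflict with Theorem 1. It shows only that the ratio is at least the chosen parameter, which here is $\sqrt5$.

## 5 The BoundedCuts Algorithm

Theorem 1 already gives the ratio and running time promised in [CHM95]. For completeness we also prove their bound for BoundedCuts itself. We follow their idea of charging to nearby optimal cuts, with Lemma 2 replacing the credits and auxiliary trees.

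Let $\alpha=2.875\ldots$ be the real root of $(\alpha-1)(\alpha^2-4)=8$, which is the constant written as 2.87 in [CHM95]. Their other constant is $\beta=(\alpha+2)/(\alpha-2)\approx5.57$. Put $\lambda=2/(\beta-1)$, so that
$$1+\lambda=\alpha/2,\qquad\lambda(2+\lambda)(\alpha-1)=2.$$
In our notation the algorithm reads as follows.

> **The BoundedCuts Algorithm**
> **Input:** A rooted monotone tree and a bound $B$.
> **Output:** A partition into fragments.
>
> **for** each non-leaf node $m$, children before parents, **do**
> 1. cut off each child $j$ with $s_j\le\lambda g_j$, and let $N$ be the set of other children;
> 2. if $R_m+\sum_{j\in N}g_j>\alpha B$, cut off every child in $N$.

Fix an optimal schedule, and call the connected components of its sets *optimal pieces*. Let $O$ be the set of their highest nodes and $M_{\rm OPT}$ their largest cost. By Lemma 2, $R_v\le M_{\rm OPT}\le L_{\rm OPT}$ for all $v$, and $a(V)+s(O)\le pL_{\rm OPT}$.

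**Theorem 2** *On a monotone tree with $B\ge M_{\rm OPT}$,* BoundedCuts *followed by* LPT *gives $L\le\alpha\max\{B,L_{\rm OPT}\}$.*

**Proof:** Suppose step 2 cuts at $m$. Let $X$ be the union of the fragments with heads in $N$, and let $K$ be the optimal piece containing $m$. Then $R_m+a(X)>\alpha B$. Inequality (2), with $S=K$ and $H=\{m\}\cup(K\cap X)$, gives $R_m+a(K\cap X)\le B$. Hence $a(X\setminus K)>(\alpha-1)B$.

Climbing from a node of $X\setminus K$, we reach the top $q$ of its optimal piece before reaching $m$. So the node's work is counted in $g_q$ for some $q\in O\cap X$. No node of $X$ was cut off in step 1, so $\lambda g_q<s_q$. Therefore $s(O\cap X)\ge\lambda a(X\setminus K)$, and
$$\lambda a(X)+(1+\lambda)s(O\cap X)\ \ge\ \lambda(2+\lambda)(\alpha-1)B\ =\ 2B\ \ge\ 2R_m\ \ge\ s(N).$$

The sets $X$ for different $m$ are disjoint. Every fragment $F$ outside them has setup at most $\lambda a(F)$ at its head. So the setups of all heads sum to at most $\lambda a(V)+(1+\lambda)s(O)$. By (3), the total cost of all fragments is at most
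$$(1+\lambda)\big(a(V)+s(O)\big)\le\frac{\alpha}{2}\,pL_{\rm OPT}.$$
Each single fragment costs at most $\alpha B$, by (3), step 2 and $R_v\le B$. Lemma 3 now gives either $L\le\alpha B$ or $L\le2y\le\alpha L_{\rm OPT}$. ∎

For $M_{\rm OPT}\le B\le L_{\rm OPT}$ this is Theorem 4 of [CHM95]. To remove the assumption on $B$, let $W=\sum_i t_i$, so that $W/p\le L_{\rm OPT}\le W$. One of the values $B=(1+\epsilon)^iW/p$ with $0\le i\le\lceil\log_{1+\epsilon}p\rceil$ lies between $L_{\rm OPT}$ and $(1+\epsilon)L_{\rm OPT}$. Trying them all and keeping the best schedule gives the ratio $(1+\epsilon)\alpha$ of their Theorem 5.

## 6 Future Work

The path in Section 4 is bad only because LPT ignores which fragments are adjacent. It is natural to ask whether a second stage that uses adjacency reaches ratio 2 in $O(n\log n)$ time with an equally short proof. We have not considered blocking edges or partitioned parallelism, the other settings proposed in [CHM95].
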